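# Adaptive minimax regression on the interval when the domain of analyticity is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function $f$, analytic and bounded by $M$ in a complex domain $D\supset[-1,1]$, is observed with Gaussian errors at $n$ points of the interval, and $f(x)$ is to be estimated. Artiles Martínez and Levit found the exact adaptive minimax risk when $D$ is an ellipse with foci $\pm1$, the design is the Chebyshev one, and the parameters stay in a logarithmic range.

We find this risk for domains of arbitrary shape symmetric about the real axis: uniformly over all simply connected ones, and for each bounded finitely connected one. The design may follow any doubling measure, the result is uniform in $x\in[-1,1]$, and the logarithmic restrictions are removed. The risk is expressed through the harmonic measure of $\partial D$ and the orthogonal polynomials of the design. A single estimator attains it without knowledge of $D$ or $M$. The exact minimax risk for known $D$ and $M$ is obtained as well.

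**Keywords:** Non-parametric regression, adaptive estimation, exact constants, harmonic measure, doubling measures.

**AMS Subject Classification:** Primary 62G08, 62G20; secondary 62C20, 30C85.

## 1 Introduction

This paper deals with point-wise estimation in the model
$$y_k=f(x_k)+\xi_k,\qquad k=1,\dots,n.\tag{1}$$
The knots $x_k=x_k^n\in[-1,1]$ are given, and the $\xi_k$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ fixed and known. The function $f$ is analytic in a domain $D\supset[-1,1]$ and bounded there by $M$. The loss is $|\cdot|^p$, $p>0$.

The closest earlier work is Artiles Martínez and Levit [2002]. There $D=E_\gamma$ is the ellipse with foci $\pm1$ whose semi-axes add up to $e^\gamma$. For known $\gamma,M$ they find the exact minimax risk under the Legendre design $x_k=(2k-n-1)/n$ and the Chebyshev design $x_k=\cos((2k-1)\pi/2n)$. Their main result treats unknown $\gamma,M$, under the Chebyshev design, in the range
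$$1/\log n\ll\gamma\ll\log\log n,\qquad 1/\log n\ll M^2\ll\log n.\tag{2}$$
It gives the exact best risk among estimators that keep the rate $n^{-1/2}$ on very smooth classes. This criterion is due to Lepski and Levit [1998].

For functions analytic in a strip, see Golubev, Levit and Tsybakov [1996] and Efromovich [1998]. Ibragimov [1998] studied rates of convergence for functions analytic near an interval. Cai and Low [2005] treat adaptation over general convex classes, up to constant factors. We know of no earlier exact adaptive constant for a domain of unknown shape.

Our answer involves two quantities. The first is a number $\gamma_D(x)$, defined in (5) through the harmonic measure $h_D$ of $\partial D$ in $D\setminus[-1,1]$. It equals $\gamma$ when $D=E_\gamma$. The second is $K_N=\sum_{r<N}q_r^2(x)$, where the polynomials $q_r$ are orthonormal for the limit distribution $\mu$ of the knots. Put
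$$\psi_N^2=p\,\log(1+K_N)\,\frac{\sigma^2K_N}{n},\qquad N_n=\min\{N\ge1:\ Me^{-\gamma_D(x)N}\le\psi_N\}.\tag{3}$$
We prove that the adaptive minimax risk is $(1+o(1))\psi_{N_n}^p$. For instance, if $D$, $M$ and $x\in(-1,1)$ are fixed, and $\mu$ has a density which is positive and continuous at $x$, then
$$\psi_{N_n}^2\sim\frac{p\,\sigma^2}{2\pi}\,\frac{\partial_\perp h_D(x)}{\mu'(x)}\,\frac{\log n\,\log\log n}{n},\tag{4}$$
where $\partial_\perp$ is the normal derivative. The theorem of Artiles Martínez and Levit is thus extended in three ways.

- *Domains.* The nested family of ellipses is replaced by an infinite-dimensional family which is not nested and includes domains with holes.
- *Designs.* The Legendre design, designs with vanishing or discontinuous densities, and random designs are allowed. The result is uniform in $x$ up to the end-points.
- *Range.* Under the Chebyshev design, (2) is replaced by $n^{-1/2}\ll\psi_{N_n}\ll M$ and $\psi_{N_n}=O(1)$. In words, the rate is non-parametric, the error is bounded, and it is of smaller order than that of the estimator $0$.

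Since $f$ need not be well approximated by polynomials of degree $N_n$, we do not use projection estimators. We select a smoothest function whose residuals pass a family of local tests, an idea taken from Nemirovskii [1985] and Davies and Kovac [2001]. Smoothness is measured on discs only, so the shape of $D$ enters the analysis but not the estimator. Two sets of thresholds are used to reach the exact constant.

Section 2 introduces the classes and the designs and contains the analytic tools. Section 3 treats known classes. The adaptive estimator and the matching lower bound are given in Section 4.

## 2 The building blocks

We write $B(z,r)$ for an open disc. Positive constants $c,C$ may change from line to line. They may depend on $p$, $\sigma$, the measure $\mu$, the family $\mathcal D$ below, and other quantities held fixed in an argument, but never on $n$.

### 2.1 The class $\mathcal A(D,M)$

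All our domains contain $[-1,1]$ and are symmetric about the real axis.

**Definition 1** *The class $\mathcal A(D,M)$ consists of the functions which are analytic in $D$, real on $[-1,1]$, and satisfy $|f|\le M$ in $D$.*

Let $\mathcal D$ consist of all simply connected domains $D\ne\mathbb C$, together with an arbitrary finite list of bounded finitely connected domains. Isolated boundary points are removable for bounded functions, so we assume there are none. Our adaptive estimator will not depend on the list.

Let $h_D$ be the bounded harmonic function in $D\setminus[-1,1]$ with boundary values $0$ on $[-1,1]$ and $1$ on $\partial D$. We mostly use the angular variable. Write $x=\cos\theta_0$ and $x_k=\cos\theta_k$, with angles in $[0,\pi]$, and put
$$\Omega=\{z:\cos z\in D\},\qquad h(z)=h_D(\cos z),\qquad f^\circ(z)=f(\cos z).$$
The map $f\mapsto f^\circ$ identifies the analytic functions in $D$ with the even $2\pi$-periodic analytic functions in $\Omega$. Define $\gamma=\gamma_D(x)$ by
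$$\frac1{\gamma_D(x)}=\lim_{v\downarrow0}\frac{h(\theta_0+iv)}{v}.\tag{5}$$
For $|x|<1$ the right side equals $\sqrt{1-x^2}\,\partial_\perp h_D(x)$.

**Lemma 1** *There is $\kappa\in(0,1)$ such that for every $D\in\mathcal D$ and $x\in[-1,1]$ one can find a function $\zeta$, analytic in $\Omega$, with $\zeta(\theta_0)=0$, $|\operatorname{Im}\zeta|<1$ and the following properties.*

(a) *$B(\theta_0,\kappa\gamma)\subset\Omega$, and for $|z|<\kappa\gamma$*
$$|\zeta(\theta_0+z)|\le\tfrac12,\qquad h(\theta_0+z)\le(1+C|z|/\gamma)\,|\operatorname{Im}z|/\gamma\le\tfrac12 .$$

(b) *For $0<\alpha<1/2$, the set $Q_\alpha=\{z\in\Omega: h\le1-\alpha,\ |\operatorname{Re}\zeta|\le\alpha^{-1/2}\}$ is compact and lies in $B(\theta_0,C_\alpha\gamma)$. Its real points are at distance at least $\gamma/C_\alpha$ from $\partial\Omega$.*

(c) *If $D$ is simply connected, then $\zeta$ is real on $\mathbb R$ and $\zeta(z+2\pi)-\zeta(z)$ is constant. For real $t$ we have $\zeta(\theta_0+t)\sim t/\gamma$ uniformly as $t/\gamma\to0$, and*
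$$|\zeta(\theta_0+t)|\ge\tfrac14\log(1+4|t|/\gamma).\tag{6}$$

**Proof.** Let $D$ be simply connected. Map $D\setminus[-1,1]$ conformally by $W$ onto a ring $1<|w|<e^a$, so that $h_D=a^{-1}\log|W|$. The cosine is a universal covering of $D\setminus[-1,1]$ by the upper half of $\Omega$. Hence $ia^{-1}\log W(\cos z)$ maps this half conformally onto a strip of height one. By reflection it extends to a conformal map of $\Omega$ onto $\{|\operatorname{Im}w|<1\}$, which increases by $2\pi/a$ over a period. Subtract a real constant to get $\zeta$. Then $h=|\operatorname{Im}\zeta|$ and $\zeta'(\theta_0)=1/\gamma$.

Let $\Psi=\zeta^{-1}$. By Koebe's distortion theorem, the normalized univalent functions $(\Psi-\theta_0)/\gamma$ are uniformly bounded on compact subsets of the strip. The one-quarter theorem and Bieberbach's inequality give, for real $t$,
$$B(\Psi(t),\Psi'(t)/4)\subset\Omega,\qquad|\Psi''(t)|\le4\Psi'(t).$$
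Thus $\Psi'(t)\ge\gamma e^{-4|t|}$, and (b) follows. Also $1/\zeta'=\Psi'\circ\zeta$ has Lipschitz constant $4$ on $\mathbb R$, which gives (c).

For a domain from the list, take $\zeta=(z-\theta_0)/T$ with $T>\sup_\Omega|\operatorname{Im}z|$. Here $\gamma_D(x)$ is continuous and positive on $[-1,1]$, and $h_D\to1$ at $\partial D$. This gives (b).

In both cases $\Omega\supset B(\theta_0,c\gamma)$. The odd reflection of $h$ is harmonic and bounded by one in this disc, so its second derivatives are $O(\gamma^{-2})$ in the disc of half the radius. Together with Schwarz's lemma for $\zeta$, this proves (a) for small $\kappa$. □

### 2.2 Doubling designs

Fix a probability measure $\mu$ on $[-1,1]$. Transfer it to $[0,\pi]$ by $\arccos$, and extend it to an even $2\pi$-periodic measure $m$ on $\mathbb R$. We assume that $m$ is *doubling*: $m(2I)\le Cm(I)$ for all intervals $I$, where $2I$ is the concentric interval of twice the length. As is well known (cf. Heinonen [2001]), there are then $s_0>0$ and an integer $s\ge2$ such that
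$$c\,(|I|/|J|)^{s}\le m(I)/m(J)\le C\,(|I|/|J|)^{s_0}\qquad\text{for intervals } I\subset J.\tag{7}$$

Let $\nu$ be the counting measure of $\theta_1,\dots,\theta_n$. Throughout the paper we assume that, for some $b=b_n\ge1$ with $b=o(n)$,
$$|\nu(I)-nm(I)|\le b+\sqrt{b\,n\,m(I)}\qquad\text{for all intervals } I\subset[0,\pi].\tag{8}$$
Every Jacobi weight, multiplied by a function bounded away from $0$ and $\infty$, gives a doubling measure. The quantiles of $\mu$ of orders $(2k-1)/2n$ satisfy (8) with $b=1$; the Legendre and Chebyshev designs are of this form. An independent sample from $\mu$ almost surely satisfies (8) for large $n$ with $b=C\log n$. This follows from Bernstein's inequality for the intervals between quantiles of orders $l/n$. Our results then hold conditionally on the design.

Put $w_N=m([\theta_0-1/N,\theta_0+1/N])$, and let $d(I)$ be the distance from $\theta_0$ to $I$. By (7),
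$$m(I)\ge c_\delta\,w_N(1+Nd(I))^{-s}\qquad\text{if }|I|\ge\delta/N.\tag{9}$$

A *cell of generation* $i\ge0$ is an interval $[\pi l2^{-i},\pi(l+1)2^{-i}]$, $l\in\mathbb Z$. In each generation, assign every knot to exactly one cell in $[0,\pi]$ containing it. Knots in cells are counted according to this assignment. For $u\in\mathbb R^n$ and a cell $I\subset[0,\pi]$ put
$$S_I(u)=\nu(I)^{-1/2}\sum_{\theta_k\in I}u_k ,$$
with $S_I=0$ for an empty cell. A function of the angle is identified here with its vector of values at the knots.

Any cell $I\subset\mathbb R$ is taken by a symmetry $\theta\mapsto\pm\theta+2\pi l$ to a cell $I'\subset[0,\pi]$, and $d(I')\le d(I)$. Call $I$ *full* if $\nu(I')\ge nm(I)/2$. By (8), this holds when $nm(I)\ge8b$.

For a real, even, $2\pi$-periodic $u$ and a full cell $I$, let $\bar u_I$ be the mean of $u$ over the knots of $I'$. If $u$ is continuous on $I$, *it takes the value $\bar u_I$ somewhere in $I$*. Since $1+s/2\le s$, (9) shows that for a full cell with $|I|\ge\delta/N$,
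$$|S_{I'}(u)|\le A\sqrt{nw_N}\,\Big(1+\frac{d(I')}{|I'|}\Big)\quad\Longrightarrow\quad|\bar u_I|\le C_\delta A\,(1+Nd(I))^s.\tag{10}$$

### 2.3 Functions of exponential type

The next lemma localizes Bernstein's classical argument for bounding a function of exponential type by its samples. For related local inequalities, which assume a bound on a whole real segment, see Tao [2026].

**Lemma 2** *Let $a\ge0$, $\eta>0$, $\rho\ge1/10$, and put $a'=a+30\eta$, $\delta=1/(600+6a')$. Let $U$ be analytic in $B(0,\rho)$ with $|U(z)|\le\exp(a|\operatorname{Im}z|+\eta\rho)$. Suppose that every closed interval of length $\delta$ in $[-\rho/2,\rho/2]$ contains a point $t$ with $|U(t)|\le(1+|t|)^s$. Then*
$$|U(z)|\le C_\eta(1+|z|)^se^{a'|\operatorname{Im}z|},\qquad|z|\le\rho/10.$$

**Proof.** Put $H=\rho/10$ and $\eta_1=10\eta$, and fix $t_0\in[-H,H]$. For $z=t+iv$ with $|t|\le3H$, $|v|\le H$, let
$$V(z)=\frac{U(t_0+z)}{(1+|t_0|)^s}\Big(\frac{\sin(\eta_1z/s)}{\eta_1z/s}\Big)^se^{-\eta_1z^2/H}.$$
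Then $|V(z)|\le\exp\{(a+2\eta_1)|v|+\eta_1(H-t^2/H)\}$. Hence $|V(z)|\le e^{a'|v|}$ when $|t|\ge H$ or $|v|=H$.

Let $A=\max(1,\max_{[-H,H]}|V|)$. The maximum principle, applied to $Ve^{\pm ia'z}$ in the two halves of the rectangle, gives $|V(z)|\le Ae^{a'|v|}$. Cauchy's inequality with radius $1/(100+a')\le H$ now gives $|V'|\le A/(2\delta)$ on $[-2H,2H]$. Each point of $[-H,H]$ is within $\delta$ of a real point where $|V|\le C_\eta$, and we may take $C_\eta\ge1$. Therefore $A\le C_\eta+A/2$.

On the imaginary axis the last two factors of $V$ are at least one. Taking $z=iv$ finishes the proof. □

Recall that $K_N$ is the maximum of $P^2(\theta_0)/\int_0^\pi P^2dm$ over the real even trigonometric polynomials of degree less than $N$. We describe it by a normal family argument, in the spirit of Lubinsky [2008].

Consider a sequence of pairs $(x,N)$ with $N\to\infty$. All our limit statements can be checked along subsequences. We may therefore assume the following, here and later.

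- $\theta_0\le\pi/2$. The other case is its mirror image.
- $N\theta_0\to\beta\in[0,\infty]$.
- The measures $m_N(\cdot)=m(\theta_0+\cdot/N)/w_N$ converge vaguely to a measure $m_\infty$.

The limit has no atoms, satisfies (7), gives mass one to $[-1,1]$, and is symmetric about $-\beta$ if $\beta<\infty$. Put $\|F\|^2=\int_{-\beta}^\infty F^2dm_\infty$. Let $\mathcal E$ be the space of entire functions $F$, real on $\mathbb R$, such that $\|F\|<\infty$,
$$|F(z)|\le C_\varepsilon(1+|z|)^se^{(1+\varepsilon)|\operatorname{Im}z|}\qquad\text{for every }\varepsilon>0,\tag{11}$$
and $F(-2\beta-z)=F(z)$ if $\beta<\infty$. By the Paley–Wiener–Schwartz theorem such an $F$ has spectrum in $[-1,1]$.

Let $\mathcal E_0\subset\mathcal E$ consist of the functions with Fourier transform in $C_c^\infty(-1,1)$. For each of them there is $\tau<1$ such that
$$|F(z)|\le C_q(1+|z|)^{-q}e^{\tau|\operatorname{Im}z|}\qquad\text{for every }q.\tag{12}$$

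**Lemma 3** *Let $k_\infty=\sup\{F^2(0)/\|F\|^2:\ 0\ne F\in\mathcal E\}$.*

(a) *The supremum does not change if $\mathcal E$ is replaced by $\mathcal E_0$.*

(b) *$0<k_\infty<\infty$ and $w_NK_N\to k_\infty$.*

**Proof.** (a) For $F\in\mathcal E$ consider the maximal function of Peetre [1975],
$$F^*(t)=\sup_{u\in\mathbb R}|F(t+u)|(1+|u|)^{-s}<\infty .$$
For a Schwartz function $\phi$ we have $|F*\phi(t+u)|\le C_\phi(1+|u|)^sF^*(t)$, and $F'$ is such a convolution. So, for $I=[t+u-\delta,t+u+\delta]$ with $\delta\le1$,
$$|F(t+u)|\le\min_I|F|+C\delta(1+|u|)^sF^*(t).$$
Fix $\delta$ with $C\delta\le1/2$ and bound $\min_IF^2$ by its $m_\infty$-average. Using (7) we get
$$F^*(t)^2\le C\int\frac{F^2(v)\,dm_\infty(v)}{(1+|v-t|)^{2s}\,m_\infty([v-1,v+1])}.$$
Integration in $t$, again with (7), shows that $F^*\in L^2(m_\infty)$.

By a smooth partition of the spectrum, write $F=F_++F_-$, where $F_\pm$ has spectrum in $\pm[-1/2,1]$ and $|F_\pm|\le CF^*$. Take $\chi$ with $\chi(0)=1$ and Fourier transform in $C_c^\infty(-1,1)$. For $\varepsilon\le1/4$ the function
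$$\big(e^{-i\varepsilon t}F_+(t)+e^{i\varepsilon t}F_-(t)\big)\chi(\varepsilon t)$$
has Fourier transform in $C_c^\infty(-1,1)$. As $\varepsilon\to0$ it tends to $F$ point-wise and, by domination, in $L^2(m_\infty)$. It remains to take its real part and, if $\beta<\infty$, to symmetrize it about $-\beta$.

(b) Clearly $k_\infty>0$. Let $P$ be extremal for $K_N$, with $\int_0^\pi P^2dm=w_N$, and put $U(z)=P(\theta_0+z/N)$. Then $U^2(0)=w_NK_N$ and $|U(z)|\le e^{|\operatorname{Im}z|}\max_{\mathbb R}|P|$. By (9), every interval of length $\delta$ contains a point with $U^2(t)\le C_\delta(1+|t|)^s$. Lemma 2, with $a=1$, $\eta=\varepsilon/30$ and $\rho\to\infty$, shows that the functions $U$ satisfy (11) uniformly. Their limit points lie in $\mathcal E$ and have norm at most one. Hence $w_NK_N$ is bounded and $\limsup w_NK_N\le k_\infty$.

For the converse we use a construction that will be needed again. Let $F\in\mathcal E_0$. Put $F_1=F$ if $\beta=\infty$ and $F_1=F/2$ otherwise. Suppose that real functions $G_0$ satisfy
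$$G_0(\theta_0+t/N)\to F_1(t)\ \text{locally uniformly},\qquad|G_0(\theta_0+t/N)|\le C_q(1+|t|)^{-q}\ \text{for all }q,\tag{13}$$
on the real line. Put
$$G(\theta)=\sum_{l\in\mathbb Z}\big(G_0(\theta+2\pi l)+G_0(-\theta+2\pi l)\big).\tag{14}$$
For $\theta=\theta_0+t/N\in[0,\pi]$, the terms with $l\ne0$ add up to $O(N^{-q})$. The point $-\theta$ corresponds to $-2N\theta_0-t$, whose modulus is at least $|t|$. So on this range $G$ satisfies (13) with $F$ in place of $F_1$. As $m_N([-t,t])\le Ct^s$ for $t\ge1$, it follows that
$$G(\theta_0)\to F(0),\qquad w_N^{-1}\int_0^\pi G^2dm\to\|F\|^2 .$$

Now take $G_0(\theta)=F_1(N(\theta-\theta_0))$. By Poisson's formula, $G$ is an even trigonometric polynomial of degree less than $N$. With (a), this gives $\liminf w_NK_N\ge k_\infty$. In particular $k_\infty<\infty$. □

Since the sequence was arbitrary, Lemma 3 and (7) give, uniformly in $x$ and $N\ge1$,
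$$K_N\asymp1/w_N,\qquad K_{2N}\le CK_N,\qquad\log(1+K_N)\asymp\log(1+N).\tag{15}$$
The first of these relations is due to Mastroianni and Totik [2000].

## 3 Minimax regression in $\mathcal A(D,M)$

### 3.1 The statistical setting

The point $x$, the domain $D\in\mathcal D$ and the bound $M$ may all depend on $n$. We write $\gamma=\gamma_D(x)$ and $L=\gamma N$.

**Definition 2** *A sequence $(x,D,N)$, indexed by $n$, is regular if $N\to\infty$, $L\to\infty$, and for every fixed $R$*
$$\inf\{nm(I)/b:\ |I|=1/N,\ d(I)\le R\gamma\}\to\infty.\tag{16}$$

Condition (16) says that the knots resolve the frequency $N$ around $x$. For the Chebyshev design it reads $N=o(n)$.

Along a regular sequence, for fixed $\delta$ and $R$, all cells with $|I|\ge\delta/N$ and $d(I)\le R\gamma$ are eventually full. We say that a sequence of real, even, $2\pi$-periodic functions $u$ has *moderate means* if, for all $\delta,R$ and large $n$, these cells satisfy
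$$|\bar u_I|\le C_{\delta,R}(1+Nd(I))^s .$$

Regularity also gives $b=o(nw_N)$. By (8), the measures $\nu_N(\cdot)=\nu(\theta_0+\cdot/N)/(nw_N)$ then satisfy
$$\nu_N\to m_\infty|_{(-\beta,\infty)}\ \text{vaguely},\qquad\nu_N([-t,t])\le Ct^s\quad(t\ge1).\tag{17}$$

Put $\sigma_N^2=\sigma^2K_N/n$, and let $e_N$ stand for either $\sigma_N$ or $\psi_N$. If $N\ge2$ is the least positive integer with $Me^{-\gamma N}\le e_N$, then (15) gives
$$\gamma(N-1)-C\le\log(M/e_N)\le\gamma N.\tag{18}$$

### 3.2 Estimation in a known class

**Theorem 1** *Let $N$ be the least positive integer with $Me^{-\gamma N}\le\sigma_N$, and suppose that $(x,D,N)$ is regular. Then*
$$\lim_{n\to\infty}\inf_{\tilde f_n}\sup_{f\in\mathcal A(D,M)}\mathbf E_f\big|\sigma_N^{-1}(\tilde f_n(x)-f(x))\big|^p=\mathbf E|Z|^p,\qquad Z\sim\mathcal N(0,1).$$
*The limit is attained by linear estimators.*

**Proof: the upper bound.** We first show that a function which is bounded in $D$ and small on the design has, near $x$, exponential type at most $(1+o(1))N$.

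**Lemma 4** *Along a regular sequence, let $u$ have moderate means. Suppose that $u$ is analytic in $\Omega\cap B(\theta_0,R_n\gamma)$, where $R_n\to\infty$, and that $\log|u|\le(1+o(1))L$ there. Then for every $\varepsilon>0$ there are $c,C$ such that, for large $n$,*
$$|u(\theta_0+z/N)|\le C(1+|z|)^se^{(1+\varepsilon)|\operatorname{Im}z|},\qquad|z|\le cL.\tag{19}$$

**Proof of the lemma.** Fix $\alpha\in(0,1/2)$, and let $t$ be a real point of $Q_\alpha$. By Lemma 1(b), Lemma 2 applies to $u(t+z/N)/(CL^s)$ with $a=0$, $\rho=L/C_\alpha$ and $\eta=2C_\alpha$. The required sample points are provided by the moderate means. Hence $|u(t)|\le CL^s=e^{o(L)}$, uniformly in $t$.

Consider on $Q_\alpha$ the function
$$\varphi=L^{-1}\log|u|-h-\alpha\operatorname{Re}(\zeta^2).$$
It is upper semicontinuous, and subharmonic off the real line. Since $-\operatorname{Re}(\zeta^2)\le1-(\operatorname{Re}\zeta)^2$, we have $\varphi\le2\alpha+o(1)$ at the real points, at the points where $h=1-\alpha$, and at those where $|\operatorname{Re}\zeta|=\alpha^{-1/2}$. By the maximum principle this holds on all of $Q_\alpha$. By Lemma 1(a), for large $n$,
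$$\log|u|\le L(h+3\alpha)\qquad\text{in }B(\theta_0,\kappa\gamma).$$

Let $\varepsilon<1$. Choose $c_0\le\kappa$ such that $h(\theta_0+z)\le(1+\varepsilon)|\operatorname{Im}z|/\gamma$ for $|z|<c_0\gamma$, and take $\alpha=c_0\varepsilon/3$. Then Lemma 2 applies to $u(\theta_0+z/N)/C$ with $\rho=c_0L$, $a=1+\varepsilon$ and $\eta=\varepsilon$. It gives (19) with $31\varepsilon$ in place of $\varepsilon$. □

Write $|f|_n^2=\sum_kf^2(x_k)$. Following Donoho [1994], consider the modulus
$$\omega(t)=\sup\{f(x):\ f\in\mathcal A(D,M),\ |f|_n\le t\sigma\}.$$
Fix $t$, and let $f$ be admissible in this supremum. Then $|S_I(f^\circ)|\le t\sigma$ for all cells. By (10) and (15), $u=f^\circ/\sigma_N$ has moderate means, and $|u|\le e^L$ in $\Omega$. By Lemma 4 and (17), $u(\theta_0+z/N)$ converges along a subsequence to some $F\in\mathcal E$ with
$$\|F\|^2\le\lim\frac{t^2\sigma^2}{nw_N\sigma_N^2}=\frac{t^2}{k_\infty}.$$
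Hence $|F(0)|\le t$, and so $\omega(t)\le(t+o(1))\sigma_N$.

By monotonicity this bound is uniform on $[0,1]$. For $t\ge1$ we have $\omega(t)\le t\omega(1)$. So for some $\varepsilon_n\to0$,
$$f(x)-(1+\varepsilon_n)\sigma_N|f|_n/\sigma\le\varepsilon_n\sigma_N,\qquad f\in\mathcal A(D,M).$$
The vectors $(f(x),f(x_1),\dots,f(x_n))$ form a compact convex symmetric set. By the minimax theorem there is $a\in\mathbb R^n$, of Euclidean norm at most $(1+\varepsilon_n)\sigma_N/\sigma$, with $|f(x)-\sum a_kf(x_k)|\le\varepsilon_n\sigma_N$ on the class. The Gaussian estimator $\sum a_ky_k$ has bias $o(\sigma_N)$ and standard deviation at most $(1+o(1))\sigma_N$. This proves the upper bound.

**Proof of the lower bound.** We need functions that are large at $x$ and as small as possible on the design.

**Lemma 5** *Let $(x,D,N)$ be regular and $\varepsilon>0$. After passing to a subsequence, there are $\tau'<1$ and $f_n\in\mathcal A(D,e^{\tau'L})$ such that*
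$$f_n(x)=1,\qquad|f_n|_n^2\le(1+\varepsilon)\,n/K_N.$$

**Proof of the lemma.** By Lemma 3, choose $F\in\mathcal E_0$ with $F(0)=1$ and $\|F\|^2<(1+\varepsilon)/k_\infty$. Let $\tau$ be as in (12). We shall construct $G_0$, analytic in $\Omega$ and real on $\mathbb R$, which satisfies (13) and, for some $\tau''<1$,
$$\sum_l|G_0(z+2\pi l)|\le e^{(\tau''+o(1))L},\qquad z\in\Omega.\tag{20}$$
This suffices. Indeed, the function $G$ in (14) is then even, periodic and analytic in $\Omega$. Moreover $G(\theta_0)\to1$, and (17) gives $\sum_kG^2(\theta_k)\sim nw_N\|F\|^2$. So $f_n^\circ=G/G(\theta_0)$ works with any $\tau'\in(\tau'',1)$.

*Simply connected domains.* Take $G_0=F_1(L\zeta)e^{-\zeta^2}$. The convergence in (13) follows from Lemma 1(c). For the decay, apply (6) at $\theta_0+t/N$. If $|t|\le L$, then $|L\zeta|\ge c|t|$. If $|t|>L$, then $|F_1(L\zeta)|\le C_qL^{-q}$ and
$$e^{-\zeta^2}\le C_qe^{-4q|\zeta|}\le C_q(L/|t|)^q .$$
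Thus (13) holds. By (6), the increment of $L\zeta$ over a period is at least $c\min(L,N)\to\infty$. Since $|e^{-\zeta^2}|\le e$, (12) gives (20) with $\tau''=\tau$.

*Domains from the list.* We may assume that $D$ is fixed, so that $L\asymp N$. Let $h_1,\dots,h_d$ be the harmonic measures, in $D\setminus[-1,1]$, of the components of $\partial D$. The linear map which sends $(c_1,\dots,c_d)$ to the $d$ basic periods of the conjugate of $\sum c_ih_i$ is invertible (Ahlfors [1979], Ch. 6, Sect. 5.1).

Fix $\tau_1\in(\tau,1)$ and choose $c_i\in(\tau_1,1)$ so that these periods are rational multiples of $2\pi$. Then, for some positive integer $a$, we have $a\sum c_ih_i=\log|W|$ with $W$ analytic and single-valued.

By reflection, $W(\cos z)$ extends from the upper half of $\Omega$ to a zero-free function $e^{-i\Theta(z)}$ in $\Omega$. Here $\Theta$ is defined modulo $2\pi$ and $|\operatorname{Im}\Theta|\le a$. On the real line $\Theta$ is real and $\Theta'$ is periodic. Since $\sum c_ih_i\ge\tau_1h_D$, we have $\Theta'(\theta)\ge a\tau_1/\gamma_D(\cos\theta)$. Put
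$$G_0(z)=e^{-\sqrt N(z-\theta_0)^2}\sum_{l\in\mathbb Z}F_1\Big(\frac{N\,(\Theta(z)-\Theta(\theta_0)+2\pi l)}{\Theta'(\theta_0)}\Big).$$
This function is single-valued. In a small fixed real neighbourhood of $\theta_0$, the term $l=0$ satisfies (13), and the other terms add up to $O(N^{-q})$. On the rest of the line the sum is bounded, and the Gaussian factor is at most $C_q(N|z-\theta_0|)^{-q}$. So (13) holds.

In $\Omega$, the sum is at most $Ce^{\tau L/\tau_1}$ by (12). As $\Omega$ lies in a horizontal strip, the moduli of the translates of the Gaussian factor add up to at most $e^{C\sqrt N}=e^{o(L)}$. This gives (20) with $\tau''=\tau/\tau_1$. □

By (18), the functions $\vartheta\sigma_Nf_n$ belong to $\mathcal A(D,M)$ for $|\vartheta|\le A_n$, where $A_n\to\infty$. This one-dimensional model is no more informative than one observation from $\mathcal N(\vartheta,(1+\varepsilon)^{-1})$. The minimax risk for a normal mean $|\vartheta|\le A$, with unit variance, tends to $\mathbf E|Z|^p$ as $A\to\infty$ (Ibragimov and Has'minskii [1981], Ch. II). Hence the lower limit of the normalized risk is at least $(1+\varepsilon)^{-p/2}\mathbf E|Z|^p$. Let $\varepsilon\to0$. □

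## 4 Adaptive minimax regression

### 4.1 Functional scales

Let $\upsilon=(x,D,M)$, with $x\in[-1,1]$, $D\in\mathcal D$ and $M>0$. Write $\mathcal A(\upsilon)=\mathcal A(D,M)$. Let $N_n(\upsilon)$ be given by (3), and put $\psi(\upsilon)=\psi_{N_n(\upsilon)}$. A *scale* is a sequence of sets $\Gamma_n$ of such triples. Including $x$ in $\upsilon$ makes the results uniform in $x$.

**Definition 3** *A scale is pseudo-parametric (PP) if $N_n(\upsilon)$ and $1/\gamma_D(x)$ are bounded on $\Gamma_n$, uniformly for large $n$.*

**Definition 4** *A scale is non-parametric (NP) if $(x,D,N_n(\upsilon))$ is regular for every sequence $\upsilon\in\Gamma_n$.*

By (15), $N_n\to\infty$ is equivalent to $\sqrt n\,\psi(\upsilon)\to\infty$. Given this, (18) shows that $L\to\infty$ is equivalent to $\psi(\upsilon)=o(M)$. The remaining condition (16) then holds automatically in two cases.

- The design is the Chebyshev one and $\psi(\upsilon)=O(1)$. Indeed, $\psi_N^2\asymp N\log N/n$.
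- $M$ and $b$ are bounded. Indeed, (15) and (18) give $nw_N\ge e^L$ for large $n$, and (9) applies.

For fixed $D$ and $M$ we have $N_n\sim\log n/(2\gamma_D(x))$. So the triples $(x,D,M)$, $x\in[-1,1]$, form an NP scale whenever $b\le n^{1-\varepsilon}$.

Let $\mathcal F_p$ be the class of estimators such that, on every PP scale,
$$\limsup_{n\to\infty}\sup_{\upsilon\in\Gamma_n}\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f\big|n^{1/2}(\tilde f_n(x)-f(x))\big|^p<\infty.$$

**Remark 1** Take ellipses and the Chebyshev design. The regular pseudo-parametric scales of Artiles Martínez and Levit, for which $M=O(1)$ and $\gamma\ge c\log n$, are PP. Their non-parametric scales (2) are NP, with $N_n\sim\log n/(2\gamma)$ and $\log(1+K_N)\sim\log N$. So Theorems 2 and 3 below contain their Theorems 5 and 6.

### 4.2 Upper bound for the adaptive risk

**Theorem 2** *There is an estimator $\hat f_n\in\mathcal F_p$, whose construction uses only $p$, $\sigma$, $\mu$ and the knots, such that for every NP scale*
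$$\limsup_{n\to\infty}\sup_{\upsilon\in\Gamma_n}\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f\big|\psi^{-1}(\upsilon)(\hat f_n(x)-f(x))\big|^p\le1.$$

**The estimator.** A real, even, $2\pi$-periodic function $g$ is a *candidate of level* $j\ge1$ if, for some *radius* $r\ge2^{-j}$, the following hold.

1. The restriction of $g$ to $(\theta_0-r,\theta_0+r)$ extends analytically to $B(\theta_0,r)$.
2. $|g|\le\psi_{2^j}\exp(2^jr)$ on $\mathbb R\cup B(\theta_0,r)$.
3. All cells of generation $j+16$ with $d(I)\le r$ are full.

No smoothness is required outside the disc. Let $\mathcal G_j$ be the set of candidates of level at most $j$.

For $u\in\mathbb R^n$ put $T_j(u)=\max(T_j'(u),T_j''(u))$, where
$$T_j'(u)=\max_I\frac{|S_I(u)|}{1+d(I)/|I|},\qquad T_j''(u)=\Big(\sum_IS_I^2(u)\Big)^{1/2}.$$
The maximum is over the cells in $[0,\pi]$ of generations at most $2j+16$. The sum is over the cells in $[0,\pi]$ of generation $j+l_j$ with $d(I)\le2^{l_j-j}$, where $l_j=\lfloor\frac14\log_2j\rfloor$. It has at most $3\sqrt j$ terms. Each $T_j$ is a seminorm bounded by the Euclidean norm.

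We use the thresholds
$$\lambda_j^-=3j^{1/3},\qquad\lambda_j^+=\lambda_j^-+\sqrt{p\log(1+K_{2^j})}.$$
By (15),
$$\sigma\lambda_j^+\le C\psi_{2^j}\sqrt{nw_{2^j}}\quad\text{for all }j,\tag{21}$$
$$\lambda_j^-=o(\lambda_j^+),\qquad(\sigma\lambda_j^+)^2\sim n\psi_N^2/K_N\qquad\text{if }2^j\asymp N\to\infty.\tag{22}$$

**Adaptive procedure.** Define
$$\mathcal C_j^\pm=\{g\in\mathcal G_j:\ T_i(\mathbf y-g)<\sigma\lambda_i^\pm\ \text{for all }i\ge j\},\qquad j^\pm=\min\{j:\mathcal C_j^\pm\ne\emptyset\}.$$
These sets increase with $j$, and $\mathcal C_j^-\subset\mathcal C_j^+$. Put
$$\hat{\mathcal C}=\begin{cases}\mathcal C^-_{j^-}&\text{if }j^-\le j^++\log j^+,\\ \mathcal C^+_{j^+}&\text{otherwise,}\end{cases}\qquad\hat f_n(x)=\sup_{g\in\hat{\mathcal C}}g(\theta_0).$$
If there are no candidates at all, put $\hat f_n(x)=0$. Otherwise $j^\pm$ are finite, since the thresholds tend to infinity. For the same reason the sets $\{\mathbf y:g\in\mathcal C_j^\pm\}$ are open, so the estimator is measurable. It is finite by part (a) of the next lemma.

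The regression function is itself a candidate. On an NP scale put $N=N_n(\upsilon)$, and let $j(\upsilon)$ be the least $j$ with $2^j\ge N/\kappa$. For large $n$ and every $f\in\mathcal A(\upsilon)$, the function $f^\circ$ is a candidate of level $j(\upsilon)$ and radius $\kappa\gamma$. This follows from Lemma 1(a), (3) and regularity. On a PP scale the same is true for a fixed level $j$ with $2^j\ge\sup_{\Gamma_n}\max(N_n,1/\gamma)/\kappa$, because $b=o(n)$.

**Lemma 6** (a) *If $g_1,g_2\in\mathcal G_j$ and $T_j(g_1-g_2)\le2\sigma\lambda_j^+$, then $|g_1-g_2|\le C\psi_{2^j}$ in $B(\theta_0,2^{-j}/100)$.*

*Next, take any sequences $\upsilon\in\Gamma_n$ and $f\in\mathcal A(\upsilon)$ from an NP scale. Put $j=j(\upsilon)$, and let $g$ be a candidate of level $j'\le j$.*

(b) *If $T_j(f^\circ-g)\le2\sigma\lambda_j^-$, then $|f(x)-g(\theta_0)|=o(\psi(\upsilon))$.*

(c) *If $T_j(f^\circ-g)\le\sigma(\lambda_j^++\lambda_j^-)$ and $j-j'\to\infty$, then $|f(x)-g(\theta_0)|\le(1+o(1))\psi(\upsilon)$.*

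**Proof of the lemma.** We begin with an estimate used in both (a) and (c). Let $g$ be a candidate of level $j'\le j$ and radius $r$, and put $N'=2^{j'}$. Let $\tilde g$ be real, even and $2\pi$-periodic, with $T_j(g-\tilde g)\le2\sigma\lambda_j^+$. Since $w_{2^j}\le w_{N'}$, (10) and (21) give
$$\big|\overline{(g-\tilde g)}_I\big|\le C\psi_{2^j}(1+N'd(I))^s\tag{23}$$
for the cells of generation $j'+16$ with $d(I)\le r$. As $2\pi\cdot2^{-16}<1/7980$, every interval of length $1/(7980N')$ contains a cell of this generation. These cells are therefore fine enough for Lemma 2 with $a=0$ and $\eta\le41$.

Suppose also that $|\tilde g|\le\psi_{2^j}e^\Lambda$ on $\mathbb R$, with $\Lambda\ge0$. Then (23) bounds the means of $g$ itself. Apply Lemma 2 to $g(\theta_0+z/N')/(C\psi_{2^j}e^\Lambda)$ with $a=0$, $\eta=1$ and $\rho=rN'$. Absorbing the polynomial factor, we get
$$|g(\theta_0+z)|\le C\psi_{2^j}\exp(\Lambda+31N'|z|),\qquad|z|\le r/10.\tag{24}$$

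(a) Let $g_i$ have level $j_i$ and radius $r_i$, with $r_1\le r_2$. Put $N_*=2^{\max(j_1,j_2)}$ and $\rho=r_1N_*/10\ge1/10$. Use (24) with $g=g_2$, $\tilde g=g_1$ and $\Lambda=2^{j_1}r_1\le10\rho$. It gives
$$|(g_1-g_2)(\theta_0+z/N_*)|\le C\psi_{2^j}e^{41\rho},\qquad|z|<\rho.$$
The candidate of higher level has radius at least $r_1$. So (23) holds for $g_1-g_2$ on this range with $N'=N_*$. Lemma 2, with $a=0$ and $\eta=41$, now gives the bound $C\psi_{2^j}$ for $|z|\le1/100$. Since $N_*\le2^j$, (a) follows.

For the other two parts put $u=(f^\circ-g)/\psi_N$ and $U(z)=u(\theta_0+z/N)$. Note that $\psi_{2^j}\asymp\psi_N$. After rescaling, the cells used in $T_j''$ have length tending to zero, and they eventually cover the knots in any bounded set. Also $S_I^2(u)=\nu(I)\bar u_I^2$. So if $U\to F$ uniformly near a compact interval $J$, then (17) gives
$$\int_{J\cap(-\beta,\infty)}F^2dm_\infty\le\liminf\frac{T_j^2(f^\circ-g)}{nw_N\psi_N^2}.\tag{25}$$

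(b) By (a), the functions $U$ are analytic and uniformly bounded in a fixed disc about $0$. Let $F$ be a limit point. By (22) the right side of (25) vanishes. Since $m_\infty$ charges every interval, $F$ vanishes on some $[0,c]$. Hence $U(0)\to0$.

(c) Cells with $|I|\ge\delta/N$ eventually have generation at most $2j+16$. So $u$ has moderate means, by (10) and (21). Let $r$ be the radius of $g$, and note that $N'=2^{j'}=o(N)$. We claim that for each $\varepsilon>0$ the bound in (19) holds on discs whose radii tend to infinity. Passing to a subsequence, we have two cases.

*Case $r/\gamma\to\infty$.* Choose $R_n\to\infty$ so slowly that $R_n\gamma\le r/10$ and $R_nN'/N\to0$. Apply (24) with $\tilde g=f^\circ$ and $\Lambda=L$. It gives $|g|\le\psi_Ne^{(1+o(1))L}$ in $B(\theta_0,R_n\gamma)$. Thus Lemma 4 applies to $u$, and the claim follows.

*Case $r/\gamma$ bounded.* Put $L'=rN'\ge1$. Then $L'=o(L)$ and $L'=o(rN)$. For large $n$ we have $|g|\le\psi_Ne^{L'}$ on $\mathbb R\cup B(\theta_0,r)$. Hence $f^\circ/(\psi_Ne^{L'})$ has moderate means, and Lemma 4 applies to it. With $\rho=\min(cL,rN)$ we obtain, for $|z|<\rho$ and large $n$,
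$$|U(z)|\le Ce^{L'}(1+|z|)^se^{(1+\varepsilon)|\operatorname{Im}z|}\le e^{(1+\varepsilon)|\operatorname{Im}z|+\varepsilon\rho},$$
because $\rho/L'\to\infty$. Now apply Lemma 2 to $U/C$, using the moderate means of $u$. This gives the claim with $31\varepsilon$ in place of $\varepsilon$.

By the claim, a subsequence of $U$ converges locally uniformly to an entire function $F$ satisfying (11). It is real on $\mathbb R$, and it is symmetric about $-\beta$ when $\beta<\infty$, since $u$ is even. By (22) and (25),
$$\|F\|^2\le\lim\,(w_NK_N)^{-1}=1/k_\infty .$$
So $F\in\mathcal E$ and $|F(0)|\le1$. □

**Proof of the theorem.** Let $\xi=(\xi_1,\dots,\xi_n)$. In each generation, at most three cells share an integer part of $d(I)/|I|$. A union bound for $T_i'$ and Gaussian concentration for $T_i''$ therefore give
$$\mathbf P\big(T_i(\xi)\ge\sigma(2i^{1/3}+t)\big)\le Ci\,e^{-t^2/2},\qquad t\ge1 .$$
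With $\pi_i=Ci\exp(-i^{2/3}/2)$, it follows that
$$\mathbf P(T_i(\xi)\ge\sigma\lambda_i^-)\le\pi_i,\qquad\mathbf P(T_i(\xi)\ge\sigma\lambda_i^+)\le\pi_iK_{2^i}^{-p/2}.\tag{26}$$

Suppose that $f^\circ\in\mathcal G_j$, and put $\Delta=|\hat f_n(x)-f(x)|$. Let $J$ be the least $i\ge j$ with $f^\circ\in\mathcal C_i^+$. Then $j^+\le J$. So $f^\circ$ and all members of $\hat{\mathcal C}$ lie in $\mathcal C^+_{J'}$, where $J'=\lfloor J+\log J\rfloor$. By Lemma 6(a) and (15),
$$\Delta\le C\psi_{2^{J'}}\le CJ^C\psi_{2^J}.\tag{27}$$
If $J=i+1>j$, then $T_i(\xi)\ge\sigma\lambda_i^+$. Also $\psi_{2^{i+1}}^2\le CiK_{2^i}/n$. Hence (26) and (27) give
$$\mathbf E\,\Delta^p\mathbf 1_{\{J>j\}}\le Cn^{-p/2}\sum_{i\ge1}i^C\pi_i\le Cn^{-p/2}.\tag{28}$$
On a PP scale $j$ is fixed, so the contribution of $\{J=j\}$ is also $O(n^{-p/2})$. Thus $\hat f_n\in\mathcal F_p$.

On an NP scale take $j=j(\upsilon)$, which tends to infinity uniformly. Consider the event $A=\{f^\circ\in\mathcal C_j^-\}$. By (26)–(28),
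$$\mathbf E\,\Delta^p\mathbf 1_{A^c}\le Cj^C\psi_{2^j}^p\sum_{i\ge j}\pi_i+Cn^{-p/2}=o(\psi^p(\upsilon)).$$

On $A$ we have $j^-\le j$ and $T_j(\xi)<\sigma\lambda_j^-$. There are two possibilities.

- If $j^-\le j^++\log j^+$, every $g\in\hat{\mathcal C}$ satisfies the hypothesis of Lemma 6(b).
- Otherwise $j^++\log j^+<j$, so $j-j^+\ge\min(j/2,\log(j/2))\to\infty$. Then every $g\in\hat{\mathcal C}$ satisfies the hypotheses of Lemma 6(c).

The lemma holds along arbitrary sequences of $\upsilon$, $f$ and $g$. Therefore $\Delta\le(1+o(1))\psi(\upsilon)$ on $A$, uniformly in $\upsilon$, $f$ and the observations. This completes the proof. □

### 4.3 Lower bound

The testing argument below goes back to Lepski [1990]; see also Brown and Low [1996]. The new ingredient is Lemma 5.

**Theorem 3** *Let $\Gamma_n$ be an NP scale, and let $\tilde f_n$ satisfy*
$$\limsup_{n\to\infty}\sup_{\upsilon\in\Gamma_n}\mathbf E_0|n^{1/2}\tilde f_n(x)|^p<\infty,\tag{29}$$
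*where $\mathbf E_0$ refers to $f\equiv0$. Then*
$$\liminf_{n\to\infty}\inf_{\upsilon\in\Gamma_n}\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f\big|\psi^{-1}(\upsilon)(\tilde f_n(x)-f(x))\big|^p\ge1.$$

**Proof.** Take a subsequence and $\upsilon\in\Gamma_n$ along which the lower limit is attained. Put $N=N_n(\upsilon)$ and $\lambda^2=p\log(1+K_N)\to\infty$. Fix $\varepsilon\in(0,1/2)$, and let $f=(1-\varepsilon)\psi_Nf_n$, with $f_n$ from Lemma 5. By (18), $f\in\mathcal A(\upsilon)$ for large $n$. Moreover,
$$v^2:=|f|_n^2/\sigma^2\le(1-\varepsilon)^2(1+\varepsilon)\lambda^2\le(1-\varepsilon)\lambda^2.$$

Let $A=\{|\tilde f_n(x)|>\varepsilon\psi_N\}$. By (29) and Markov's inequality,
$$\mathbf P_0(A)\le C_\varepsilon K_N^{-p/2}\le C_\varepsilon e^{-\lambda^2/2}.$$
Under $\mathbf P_f$, the variable $\log(d\mathbf P_f/d\mathbf P_0)$ is $\mathcal N(v^2/2,v^2)$. It exceeds $(1/2-\varepsilon/4)\lambda^2$ with probability tending to zero. Hence
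$$\mathbf P_f(A)\le e^{(1/2-\varepsilon/4)\lambda^2}\mathbf P_0(A)+o(1)\to0.$$
Outside $A$ the error is at least $(1-2\varepsilon)\psi_N$. So the lower limit is at least $(1-2\varepsilon)^p$, and we let $\varepsilon\to0$. □

**Corollary 1** *On every NP scale, uniformly in $\upsilon\in\Gamma_n$,*
$$\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f|\hat f_n(x)-f(x)|^p=(1+o(1))\,\psi^p(\upsilon).$$
*The estimator $\hat f_n$ is adaptively minimax in $\mathcal F_p$: for every $\tilde f_n\in\mathcal F_p$,*
$$\limsup_{n\to\infty}\sup_{\upsilon\in\Gamma_n}\frac{\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f|\hat f_n(x)-f(x)|^p}{\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f|\tilde f_n(x)-f(x)|^p}\le1.$$

**Proof.** The triples $(x,E_1,\psi_1)$, $x\in[-1,1]$, form a PP scale. So every member of $\mathcal F_p$ satisfies (29). Apply Theorems 2 and 3. □

**Corollary 2** *Let $b\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Corollary 1 applies in each of the following cases.*

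(a) *If $D$, $M$ and $x\in(-1,1)$ are fixed, and $\mu$ has a density which is positive and continuous at $x$, then (4) holds.*

(b) *If $D$ and $M$ are fixed, the design is the Legendre one, and $x=\pm1$, then*
$$\psi^2(\upsilon)\sim\frac{p\,\sigma^2}{2\gamma_D^2(\pm1)}\,\frac{\log^2n\,\log\log n}{n}.$$

(c) *If $M$ and $x\in(-1,1)$ are fixed, the design is the Chebyshev one, and $D=E_\gamma$ with $\gamma=n^{-a}$, $0<a<1$, then*
$$\psi^2(\upsilon)\sim\tfrac12\,p\,\sigma^2a(1-a)\,n^{a-1}\log^2n.$$

**Proof.** These scales are NP by Section 4.1. In (a) and (b), $N_n\sim\log n/(2\gamma_D(x))$.

In (a), $m_\infty$ is half of the Lebesgue measure, so $k_\infty=2/\pi$ by Plancherel's formula. Lemma 3 then gives the classical relation $K_N\sim N/(\pi\mu'(x)\sqrt{1-x^2})$; cf. Máté, Nevai and Totik [1991].

In (b), $K_N=\sum_{r<N}(2r+1)=N^2$.

In (c), $K_N\sim N$, and (18) gives $N_n\sim\frac12(1-a)n^a\log n$. Substitution in (3) finishes the proof. □

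**Remark 2** Replacing $D$ by an inscribed ellipse can lose an arbitrarily large factor. For $D=B(0,R)$, $R>1$, comparison with the unit half-disc gives $\gamma_D(0)\ge\pi/4$. The largest inscribed $E_\gamma$ has $\gamma=\operatorname{arccosh}R$, which tends to zero as $R\downarrow1$.

Even for ellipses, the formula valid in the range (2) does not extend unchanged. The truncation order of Artiles Martínez and Levit, if used in case (c), would give $1+a$ in place of $1-a$.
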